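\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\F}{{\mathcal F}}
\newcommand{\XG}{{\mathcal G}}
\newcommand{\XS}{{\mathcal S}}
\newcommand{\All}{{\rm All}}
\newcommand{\Planar}{{\rm Planar}}
\newcommand{\id}{{\rm id}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SP}{\ensuremath{\#{\rm P}}}
\newcommand{\CFP}{\#\textsc{FixedPoints}}
\newcommand{\CT}{\CFP_{\rm T}}
\newcommand{\Spin}{\textsc{Spin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Dichotomy Results for Fixed-Point Counting in Dynamical Systems over Arbitrary Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the complexity of counting the fixed points of finite discrete dynamical systems whose local transition functions come from a clone $\F$, i.e., a class containing the projections and closed under composition. The domain is any finite set, and $\F$ need not be finitely generated. For functions given by lookup tables we show:
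(1) On unrestricted networks, the problem is solvable in polynomial time if $\F$ is \emph{balanced}, and is \SP-complete otherwise. Balance is an explicit algebraic condition. For finitely generated clones it is decidable, and the dichotomy also holds for formulas and circuits.
(2) If the number of states is prime, a dichotomy holds for every clone and every minor-closed class of networks, and every hard clone is hard on planar networks.
(3) There is a clone on $384$ states for which the problem is \SP-complete in general but solvable in polynomial time on planar networks.
\end{abstract}

\section{Introduction}

{\em Background on fixed points.}
A finite discrete dynamical system has a finite-state variable at each vertex of a network, together with a rule that updates the variable from the states nearby. Its fixed points are its equilibria, whatever the order of updates. Kosub \cite{kosub} proposed to classify the complexity of fixed-point analysis by two parameters: a clone $\F$ of admissible rules and a minor-closed class $\XG$ of admissible networks. For two states, he classified the existence problem, and Homan and Kosub \cite{homan-kosub} classified the counting problem.

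Both proofs inspect the relevant extremal members of Post's list of boolean clones. No such list is available for three or more states, where there are continuum many clones \cite{yanov-muchnik}. The paper \cite{kosub} ends by asking how its framework applies to other computational problems and to larger domains. We answer this for fixed-point counting. The answer covers all finite domains for unrestricted networks, and all minor-closed classes for domains of prime size.

\medskip
\noindent
{\em Contributions of the paper.}
Fix the states of the neighbors of a vertex. Its rule then becomes a self-map of the domain. Two self-maps that arise from the same rule are \emph{twins}. We show that the complexity of counting is governed by the twins of the identity map on the retracts of the domain. Roughly, a clone is \emph{additive} if these twins form abelian groups on which the neighbors act by independent summands. It is \emph{balanced} if, in addition, the groups act freely and an equidistribution condition holds. It is \emph{rigid} if the identity has no other twins. Section~\ref{sec:analysis} has the definitions. For lookup tables we prove the following.
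\begin{itemize}
\item {\em Dichotomy for every finite domain.} On unrestricted networks, counting is tractable for balanced clones and \SP-complete for all other clones. For finitely generated clones the same holds for formulas and circuits, and the criterion is decidable (Theorem~\ref{thm:main}).
\item {\em Dichotomy for minor-closed classes over domains of prime size.} If the number of states is prime, counting is \SP-complete when $\XG$ contains all planar graphs and $\F$ is neither rigid nor affine. It is tractable in all other cases. Over every finite domain, non-additive clones are hard on planar networks (Theorem~\ref{thm:networks}).
\item {\em A planar island.} There is a clone on $384$ states that is hard in general and tractable on planar networks (Theorem~\ref{thm:island}). So the form of the boolean theorem does not extend to all domains, unless every \SP\ function is computable in polynomial time.
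\end{itemize}
The core of the first result is an algorithm that only evaluates the rules. It combines Gaussian elimination, a factorization of iterates through smaller domains, and congruences between the numbers of fixed and periodic points.

\medskip
\noindent
{\em Related work.}
The closest earlier result is \cite[Theorem~9]{homan-kosub}, which is the two-state case of Theorem~\ref{thm:networks}. That paper also treats boolean formulas and circuits on minor-closed classes. Drobyshev and Bokov \cite{drobyshev-bokov} classify boolean clones by the complexity of detecting cycles of a fixed length.

Counting constraint satisfaction problems have a dichotomy on all finite domains \cite{bulatov,dyer-richerby}. Applied to equations over $\F$, it does not give the boundary for our problem. A dynamical system has exactly one equation $x_i=f_i(x)$ per variable, and this restriction can make a hard class of equations easy (see Section~\ref{sec:analysis}).

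Retracts and twin groups are tools of tame congruence theory \cite{hobby-mckenzie}, used in particular by Kearnes and Kiss \cite{kearnes-kiss}. Our general hardness proof applies the theorem of Bulatov and Grohe \cite{bulatov-grohe} and a pinning argument in the manner of \cite{bulatov-dalmau}. Planar partition functions with non-negative weights were recently classified by Liu and Meng \cite{liu-meng} and by Cai and Tang \cite{cai-tang}. We need one special hardness statement of this kind, which we prove directly using the idea of distance kernels found in \cite{liu-meng}.

\section{The Dynamical Systems Framework}

Fix a finite domain $D$ with $|D|\ge2$. A \emph{dynamical system} consists of an undirected graph on $\{1,\dots,n\}$, called the \emph{network}, and a \emph{local transition function} $f_i$ for each vertex $i$. The function $f_i$ has values in $D$, and its arguments are the states of $i$ and of its neighbors. A \emph{fixed point} is a solution $x\in D^n$ of the equations $x_i=f_i(x)$. An \emph{update schedule} is a sequence of vertex sets. Updating these sets in turn, each one simultaneously, defines the \emph{global map} of the schedule.

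We describe systems by their equations and join two vertices when one reads the other. A vertex with the equation $x_i=x_i$ is \emph{free}. A vertex read by many others can be given a path of copies, with equations $x'=x$, $x''=x'$, and so on. This preserves the number of fixed points. Hence a construction that uses functions of bounded arity can be made to have bounded degree.

Put $\omega=|D|!$. For a self-map $h$ of a subset of $D$, the power $h^\omega$ is idempotent. If $h$ is a permutation, then $h^{-1}=h^{\omega-1}$. The \emph{rank} of $h$ is the size of its image, and $\fix(h)$ is its number of fixed points.

\section{The Analysis Framework}\label{sec:analysis}

{\em Clones, retracts, and twins.}
Let $\F$ be a clone on $D$. A \emph{polynomial} is a function obtained from a member of $\F$ by substituting constants for some arguments. A \emph{retract} is the image $U$ of an idempotent unary polynomial $e_U$. A map between products of retracts is \emph{polynomial} if its coordinates are restrictions of polynomials. When convenient, we extend such a map to a power of $D$ by first applying the maps $e_U$. The image of an idempotent polynomial self-map of a retract is again a retract.

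A \emph{family} on $U$ is a polynomial map $g:U\times D^m\to U$. Its \emph{members} are the maps $g_x=g(\cdot,x)$, and the coordinates of $x$ are its \emph{parameters}. Two members of one family are \emph{twins}. Composing families with disjoint parameters shows that $hk$ and $h'k'$ are twins whenever $h,h'$ are twins and $k,k'$ are twins. In particular, the twins of $\id_U$ form a monoid $T(U)$. A \emph{shift} is a family whose members all lie in $T(U)$. We regard it as a map $D^m\to T(U)$ and call it \emph{unary} if $m=1$.

\medskip
\noindent
{\em Additive and balanced clones.}
The clone $\F$ is \emph{additive} if, for every retract $U$, the monoid $T(U)$ is an abelian group and every shift on $U$ is a sum $c_1(x_1)+\dots+c_m(x_m)$ of unary shifts. Here the group is written additively. By induction on $m$, the condition on shifts is equivalent to
\begin{equation}\label{eq:box}
g_{x,z}-g_{x,z'}-g_{x',z}+g_{x',z'}=0
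\end{equation}
for all shifts $g$, where $x,x'$ are values of one parameter and $z,z'$ are values of the others.

Let $\F$ be additive. Define $\ell:D\to K$ by $\ell(x)=(c(x))_c$, where $c$ runs through the finitely many unary shifts on all retracts and $K$ is the product of their target groups. We call $\F$ \emph{balanced} if the following also hold for every retract $U$.
\begin{enumerate}
\item[(B1)] No element of $T(U)$ other than the identity has a fixed point.
\item[(B2)] Let $\beta$ be a polynomial permutation of $U$. Let $C_\beta$ be the set of $u\in U$ such that $\tau\beta(u)=u$ for some $\tau\in T(U)$. Let $\delta_\beta(u)$ be this $\tau$, which is unique by (B1). Then $C_\beta$ is empty, or $u\mapsto(\delta_\beta(u),\ell(u))$ maps $C_\beta$ onto a coset of a subgroup of $T(U)\times K$, with fibers of equal size.
\end{enumerate}
The clone is \emph{rigid} if every $T(U)$ is trivial. Rigid clones are balanced. If $|D|=p$ is prime, the clone is \emph{affine} if all its functions have the form $a_0+\sum a_ix_i$ under one identification of $D$ with $\mathbb Z_p$.

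For an example on $\{0,1,2\}$, take the projections and all $\{0,1\}$-valued functions that depend only on which arguments equal $2$. The retracts are $D$ and the singletons, and the clone is rigid. It is not finitely generated. Unrestricted equations over it express arbitrary boolean constraints on the conditions $x_i=2$.

\begin{proposition}\label{prop:decidable}
Given $D$ and a finite basis of $\F$, one can decide whether $\F$ is additive, balanced, or rigid.
\end{proposition}

\begin{proof}
The polynomials of arity at most three can be listed. If a one-parameter family on $U$ contains a permutation $g_a$ and a non-permutation $g_b$, then $g_bg_a^{-1}\in T(U)$ and $T(U)$ is not a group. Otherwise, changing one parameter at a time shows that $T(U)$ is the group generated by the quotients $g_bg_a^{-1}$ from one-parameter families of permutations. By telescoping, it suffices to check \eqref{eq:box} for shifts with two parameters. The remaining conditions are finite checks.
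\end{proof}

The algorithm rests on two facts about twins.

\begin{lemma}\label{lem:twins}
Let $\F$ be additive and let $U$ be a retract.
\begin{enumerate}
\item If a member $\beta$ of a family $g$ on $U$ is a permutation, then $g_x=h_x\beta$ for a shift $h$.
\item Let $\varepsilon$ be an idempotent polynomial self-map of $U$ with image $R$. If $g$ is a twin of $\varepsilon$, then $\varepsilon g$ permutes $R$. If $g$ is also idempotent, its rank is $|R|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The family $g_x\beta^{-1}$ contains the identity, which gives the first claim. For the second, $\varepsilon g|_R$ is a twin of $\id_R$, so it lies in the group $T(R)$. Thus $g$ has rank at least $|R|$. For idempotent $g$, exchange the roles of $g$ and $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:segment}
Let $\F$ be additive. There is a constant $L$ with the following property. Let $g^1,\dots,g^L$ be families on a retract $U$, each with a chosen member that is not a permutation. The chosen members determine indices $a\le b$ and an idempotent polynomial map $\varepsilon$ on $U$ with image $R\subsetneq U$ such that
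\[ g=g\circ(\varepsilon g)^\omega \]
for every composition $g=g^a_{x_a}\cdots g^b_{x_b}$ of arbitrary members.
\end{lemma}

\begin{proof}
Let $N=|D|^{|D|}+1$. Color each pair $i<j$ in $\{0,\dots,L\}$ by the composition of the chosen members of $g^{i+1},\dots,g^j$. For large $L$, Ramsey's theorem gives a monochromatic set of size $N+1$. Its color $\varepsilon$ is idempotent and is not a permutation. Let $[a,b]$ be the union of the resulting $N$ consecutive blocks.

Every $g$ as in the statement is a product of $N$ twins of $\varepsilon$, so it is a twin of $\varepsilon$. Two of its $N$ prefixes coincide. Thus some prefix $p$ satisfies $p=pq=pq^\omega$ for a twin $q$ of $\varepsilon$. By Lemma~\ref{lem:twins}, $q^\omega$ has rank $|R|$, so $g$ has rank at most $|R|$. Since $\varepsilon g$ permutes $R$, we get $g(U)=g(R)$, and $\varepsilon$ is injective on this set. We also get $\varepsilon g(\varepsilon g)^\omega=\varepsilon g$. Cancel $\varepsilon$ on the left.
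\end{proof}

\noindent
{\em Graph minor classes.}
We write $\All$ for the class of all graphs and $\Planar$ for the class of planar graphs. A minor-closed class that does not contain $\Planar$ has bounded treewidth \cite{robertson-seymour}.

\section{Islands of Tractability for Fixed-Point Counting}

We study the following problem for a fixed clone $\F$ on $D$ and a fixed graph class $\XG$.

\bigskip
\noindent
\begin{tabular}{p{.14\linewidth}p{.78\linewidth}}
\textsl{Problem:} & $\CFP(\F,\XG)$\\
\textsl{Input:} & A dynamical system with network in $\XG$ and local transition functions in $\F$\\
\textsl{Output:} & Its number of fixed points
\end{tabular}

\bigskip
\noindent
Membership in $\F$ is promised. The subscript T indicates that functions are given by lookup tables. If $\F$ has a finite basis, they may instead be given by formulas or circuits over that basis. All versions lie in \SP. \emph{Tractable} means solvable in polynomial time, and hardness refers to polynomial-time Turing reductions.

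\subsection{The Case of Unrestricted Networks}

\begin{theorem}\label{thm:main}
Let $\F$ be a clone on a finite domain. If $\F$ is balanced, then $\CT(\F,\All)$ is tractable. Otherwise it is \SP-complete, even on networks of bounded degree. If $\F$ has a finite basis, the same holds for formulas and circuits, and one can decide from the basis which case occurs.
\end{theorem}

We treat the two sides separately and combine them at the end of the subsection.

\medskip
\noindent
{\em Dynamical systems with a tractable counting problem.}

\begin{theorem}\label{thm:algorithm}
Let $\F$ be balanced. Given an oracle that evaluates a polynomial map $D^n\to D^n$, its fixed points can be counted in time polynomial in $n$.
\end{theorem}

\begin{proof}
We work with systems in which every variable ranges over a retract and has one fixed-point equation with a polynomial right-hand side. Some variables are marked as \emph{settled}. The equation of a settled variable $z_j\in V_j$ is stored in the form
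\begin{equation}\label{eq:settled}
z_j=h_j(u,z)\,\beta_j(z_j).
\end{equation}
Here $\beta_j$ is a polynomial permutation of $V_j$, and $h_j$ is a shift whose parameters are all unsettled variables $u$ and all settled variables $z$, including $z_j$. This form is preserved when polynomial maps are substituted for $u$. One circuit computes all the $h_j$ and the right-hand sides $f_i$ of the unsettled variables. Its gates are oracle calls or tables from a fixed finite set. Below, $n$ is the current number of variables.

Initially all variables are unsettled and range over $D$. List the retracts in order of non-increasing size, and perform one round for each. The round for $U$ removes all unsettled variables with domain $U$. Any variables it creates have domains later in the list. A round consists of Steps 1--3.

Choose a base point in every retract. Let $I$ index the unsettled variables with domain $U$. For $i,j\in I$, let $f_{ij}:U\to U$ be obtained from $f_i$ by setting all variables except $u_j$ to their base points.

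\smallskip
\emph{Step 1: Elimination.}
Repeat the following while some $f_{ij}$ is a permutation. By Lemma~\ref{lem:twins} and additivity, $f_i$ is $f_{ij}(u_j)$ followed by a sum of unary shifts of the other variables. We tabulate these with $O(n)$ evaluations. This gives a circuit for $f_i$ with $O(n)$ gates that does not call the old circuit. If $f_{ii}$ is a permutation, we take $j=i$ and mark $u_i$ as settled.

Otherwise, write the equation of $u_i$ as $u_i=g_v(u_i)$, where $v$ comprises the other variables. Put $\varepsilon_v=g_v^\omega$. Let $\varepsilon$ be this map at the base point, and let $R\subsetneq U$ be the image of $\varepsilon$. By Lemma~\ref{lem:twins}, $\varepsilon_v$ maps $R$ bijectively onto $\varepsilon_v(U)$, and $\varepsilon$ maps $\varepsilon_v(U)$ bijectively onto $R$. The set $\varepsilon_v(U)$ is invariant under $g_v$ and contains all its fixed points. We may therefore substitute $u_i=\varepsilon_v(r)$ everywhere, with a new variable $r\in R$ whose equation is
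\[ r=(\varepsilon\varepsilon_v)^{\omega-1}\,\varepsilon g_v\varepsilon_v(r). \]
The solutions of the old and new systems are in bijection.

The substitution and the new equation use a bounded number of copies of the small circuit for $f_i$. The old circuit is used once. Thus each repetition adds only $O(n)$ gates, and it decreases $|I|$.

\smallskip
\emph{Step 2: Factoring an iterate.}
Now no $f_{ij}$ is a permutation. For fixed $z$, let $f_z$ be the map that updates all unsettled variables simultaneously. We construct polynomial maps $P$ and $Q$, with circuits of polynomial size, such that
\begin{equation}\label{eq:factor}
f_z^L=Q_z\circ P_z
\end{equation}
and every coordinate of $P$ ranges over a retract later than $U$ in the list.

Write $u^{(t)}=f_z^t(u)$. First include among the coordinates of $P$ all $u_j^{(t)}$ with $j\notin I$ and $0\le t\le L$. For $i\in I$, the value $u_i^{(L)}$ is computed by a tree with root $(i,L)$. A node $(j,t)$ with $t>0$ has children $(j',t-1)$ for $j'\in I$. It applies $f_j$ to the values of its children, to $z$, and to the coordinates just included for time $t-1$. An \emph{original leaf} $(j,0)$ has value $u_j$. The tree has $O(n^L)$ nodes.

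While an original leaf remains, consider its path to the root. Each of the $L$ edges carries a family on $U$, whose parameters are the other arguments of the parent. Its member at the base point is some $f_{jj'}$, which is not a permutation. Lemma~\ref{lem:segment} selects a segment of the path and an idempotent $\varepsilon$ with image $R\subsetneq U$. Let $y$ be the value at the bottom of the segment. Let $g$ be the map along the segment, with its parameters evaluated in the current tree. Replace the whole subtree at the bottom of the segment by a new leaf with value
\[ r=(\varepsilon g)^\omega(y)\in R. \]
Since $g(r)=g(y)$, the value at the root does not change.

Each $r$ is a polynomial function of $(u,z)$. Given the earlier new leaves, it costs a bounded number of evaluations of the current tree. The choice of segments does not depend on $(u,z)$, and each replacement removes at least one original leaf. When none remains, we add the surviving new leaves of all trees to the coordinates of $P$. The pruned trees, together with the coordinates $u_j^{(L)}$ for $j\notin I$, define $Q$. This proves \eqref{eq:factor}.

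\smallskip
\emph{Step 3: From iterates to fixed points.}
Let $k>L$ be a prime with $k\equiv1\pmod\omega$. Consider the equations
\begin{equation}\label{eq:periodic}
u=f_z^k(u),\qquad z_j=\Bigl(\sum_{t=0}^{k-1}h_j(f_z^t(u),z)\Bigr)\beta_j(z_j)\quad\text{for all settled }z_j.
\end{equation}
The map $(u,z)\mapsto(f_z(u),z)$ permutes their solutions, with orbits of size $1$ or $k$. We have $k\tau=\tau$ for all $\tau\in T(V_j)$. Hence the orbits of size $1$ are exactly the solutions of the current system, and the two numbers of solutions are congruent modulo $k$.

By \eqref{eq:factor}, $f_z^k=Q_z\circ(P_zf_z^{k-L})$. So $w\mapsto Q_z(w)$ is a bijection from the solutions of
\[ w=P_zf_z^{k-L}Q_z(w) \]
to those of $u=f_z^k(u)$, with inverse $P_zf_z^{k-L}$. Take $w$ as the new tuple of unsettled variables, and substitute $u=Q_z(w)$ into the settled equations in \eqref{eq:periodic}. The resulting system has no unsettled variable with domain $U$. We count its solutions by the later rounds.

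The current system has at most $|D|^n$ solutions. By the Chinese remainder theorem, $O(n)$ primes $k$ determine their number. By the prime number theorem for arithmetic progressions, these primes can be chosen polynomially bounded. Thus a round produces polynomially many systems of polynomial size. There are at most $2^{|D|}$ rounds, so the total cost is polynomial.

\smallskip
\emph{Step 4: Settled systems.}
After the last round all equations have the form \eqref{eq:settled}. Tabulate $h_i=\sum_jc_{ij}(z_j)$. The $i$-th equation says that $z_i\in C_{\beta_i}$ and $\sum_jc_{ij}(z_j)=\delta_{\beta_i}(z_i)$. If some $C_{\beta_j}$ is empty, there is no solution. Otherwise define
\[ \gamma_j:C_{\beta_j}\to\prod_iT(V_i),\qquad
\gamma_j(y)_i=\begin{cases}c_{ij}(y)&\text{if }i\ne j,\\ c_{jj}(y)-\delta_{\beta_j}(y)&\text{if }i=j.\end{cases} \]
We must count the solutions of $\sum_j\gamma_j(z_j)=0$.

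The map $\gamma_j$ is $(\delta_{\beta_j},\ell)$ followed by a homomorphism. By (B2), it sends the uniform distribution to the uniform distribution on a coset $a_j+H_j$, which we can list. Put $H=\sum_jH_j$. The number of solutions is $\prod_j|C_{\beta_j}|/|H|$ if $\sum_ja_j\in H$, and zero otherwise. Membership in $H$ and the order of $H$ are computable in polynomial time by Smith normal form \cite{kannan-bachem}.
\end{proof}

\begin{corollary}
Let $\F$ be balanced. Given a system over $\F$, an update schedule, and an integer $k\ge1$ in unary, the cycles of length $k$ of the global map can be counted in polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:algorithm} to the $d$-th iterate of the global map for each $d\mid k$, and use M\"obius inversion.
\end{proof}

\noindent
{\em Dynamical systems with an intractable counting problem.}
On unrestricted networks, constants can be simulated.

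\begin{lemma}\label{lem:constants}
Counting fixed points of systems built from a fixed finite set of polynomials reduces to counting fixed points of systems built from a fixed finite subset of $\F$.
\end{lemma}

\begin{proof}
Let the tuple $p^*$ list the elements of $D$. Write each of the polynomials as $t(x,p^*)$ with $t\in\F$. For a system $S$ and $p\in D^{|D|}$, let $Z_p(S)$ be the number of fixed points after $p^*$ is replaced by $p$. Using $|D|$ free vertices for $p$, an oracle call gives $\sum_pZ_p(S)$.

Each $Z_p$ is a homomorphism from the monoid of systems under disjoint union to $(\mathbb Q,\cdot)$. Distinct such homomorphisms are linearly independent by Dedekind's lemma. Hence there are finitely many fixed systems $S_i$ and rationals $r_i$ such that $\sum_ir_iZ_p(S_i)$ is $1$ if $Z_p=Z_{p^*}$ as functions, and $0$ otherwise. Then $\sum_ir_i\sum_pZ_p(S\sqcup S_i)$ is a fixed positive multiple of $Z_{p^*}(S)$.
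\end{proof}

We use the following part of the theorem of Bulatov and Grohe \cite{bulatov-grohe}. Let $A$ be a symmetric non-negative rational matrix with a connected non-bipartite component of rank at least two. Then computing $Z_A(G)=\sum_\sigma\prod_{uv\in E(G)}A(\sigma(u),\sigma(v))$ for a multigraph $G$ is \SP-hard.

\begin{theorem}\label{thm:hard}
If $\F$ is not balanced, then counting fixed points is \SP-hard for bounded-degree systems built from some finite subset of $\F$.
\end{theorem}

\begin{proof}
A \emph{gadget matrix} is a matrix
\[ M(x,x')=|\{y : y=g(y,x,x')\}|, \]
where $g$ is a polynomial map and $y,x,x'$ are tuples. Given $G$, take a free tuple for each vertex and each edge, and a copy of the equations for $y$ for each incidence. This system has $Z_{MM^{\mathsf T}}(G)$ fixed points.

Suppose two rows of $M$ are positive in a common column and are not proportional. They give a positive nonsingular principal $2\times2$ submatrix of $MM^{\mathsf T}$. The claim then follows from the Bulatov--Grohe theorem, Lemma~\ref{lem:constants}, and the use of copies. So assume that in every gadget matrix, rows that are positive in a common column are proportional. We show that $\F$ is balanced.

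Let $\tau\in T(U)$ have a fixed point. Choose a family with $g_a=\id_U$ and $g_b=\tau$. The rows and columns $a,b$ of the matrix $\fix(g_xg_{x'})$ give
\[ \fix(\tau)^2=|U|\fix(\tau^2)\ge|U|\fix(\tau). \]
Thus $\tau=\id_U$, which is (B1). For any $\tau\in T(U)$ the idempotent $\tau^\omega$ has a fixed point. Hence $T(U)$ is a group.

Let $g_{x,z}$ be a shift, with its parameters split into two tuples. The matrix $\fix(g_{x,z})$ shows that if $g$ is the identity at three corners of a rectangle, then it is the identity at the fourth. Applied to the commutator of two families that contain the identity, this shows that $T(U)$ is abelian. Applied to the left-hand side of \eqref{eq:box} with $x',z'$ fixed, it proves \eqref{eq:box}. So $\F$ is additive.

For (B2), let $w(t)$ be the number of $u\in C_\beta$ with $(\delta_\beta(u),\ell(u))=t$. Every retract $V$ has a shift onto $T(V)$: add up, with disjoint parameters, one family containing $\id_V$ and $\tau$ for each $\tau\in T(V)$. Hence there is a tuple $\gamma$ of shifts that maps onto $T(U)\times K$. Write $(t_0,(t_c)_c)=\gamma(x)+\gamma(x')$. Take a variable $u\in U$ and, for each unary shift $c$, a variable $y_c$ in the retract on which $c$ acts. Consider the equations
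\[ u=t_0\beta(u),\qquad y_c=(t_c-c(u))(y_c). \]
By (B1), their gadget matrix is a positive multiple of $w(\gamma(x)+\gamma(x'))$.

Let $w(t),w(t')>0$. The translates $w(t+\cdot)$ and $w(t'+\cdot)$ are both positive at $0$, so they are proportional. They have the same sum, so they are equal. Therefore the support of $w$, if nonempty, is a single coset of the group of periods of $w$. This is (B2).
\end{proof}

\noindent
{\em Assembling the dichotomy.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Tables, formulas, and circuits can be evaluated in polynomial time, so Theorem~\ref{thm:algorithm} covers balanced clones. Theorem~\ref{thm:hard} covers all others. Its systems use finitely many functions and have bounded degree, so they have polynomial size in each representation. Decidability is Proposition~\ref{prop:decidable}.
\end{proof}

\subsection{Networks from Minor-Closed Classes}

\begin{theorem}\label{thm:networks}
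Let $\F$ be a clone on a finite domain $D$ and let $\XG$ be minor-closed.
\begin{enumerate}
\item If $\F$ is balanced or $\XG\not\supseteq\Planar$, then $\CT(\F,\XG)$ is tractable.
\item If $\F$ is not additive and $\XG\supseteq\Planar$, then $\CT(\F,\XG)$ is \SP-complete.
\item Let $|D|$ be prime. If $\F$ is neither rigid nor affine and $\XG\supseteq\Planar$, then $\CT(\F,\XG)$ is \SP-complete. Otherwise it is tractable.
\end{enumerate}
\end{theorem}

The reduction in Lemma~\ref{lem:constants} destroys planarity, so the proof needs a different source of hardness. We will simulate a spin system whose spins are irreducible representations. The trivial representation then takes the place of a constant.

Let $\Lambda$ be a finite set of spins with a distinguished element $0$ and positive integer weights $w_\lambda$. Let $E$ be a symmetric matrix on $\Lambda$ with non-negative algebraic entries. An input of $\Spin(E)$ is a planar multigraph, possibly with loops, in which some vertices are \emph{grounded}. An \emph{assignment} $\sigma$ gives a spin to each vertex, and gives $0$ to the grounded ones. Its \emph{weight} $w(\sigma)$ is the product of $w_{\sigma(v)}$ over the ungrounded vertices. The output is $\sum_\sigma w(\sigma)\prod_{uv}E(\sigma(u),\sigma(v))$. All arithmetic takes place in a fixed number field.

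\begin{lemma}\label{lem:spin}
Let $\varphi_\lambda$, $\lambda\in\Lambda$, be complex vectors of equal length with algebraic entries, where $\varphi_0$ is constant and nonzero. Let $E(\lambda,\mu)=|\langle\varphi_\lambda,\varphi_\mu\rangle|^2$. If some $\varphi_\lambda$ is non-constant and has nonzero sum, then $\Spin(E)$ is \SP-hard.
\end{lemma}

\begin{proof}
We first record an interpolation that works for any such matrix $A$ in place of $E$. Give each edge a sign. Replace positive edges by $k$ parallel edges and negative edges by $l$, where $k,l\ge1$. The output becomes $\sum a_{P,Q}P^kQ^l$, where $P$ and $Q$ range over polynomially many distinct positive products of entries. Vandermonde systems yield all $a_{P,Q}$. Let $\nu$ be a homomorphism to $\mathbb Z$ from the multiplicative group generated by the positive entries. We can then compute the total weight of the assignments that use no zero entry and give a prescribed value to $\sum_{uv}\pm\nu(A(\sigma(u),\sigma(v)))$.

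\smallskip
\emph{Obtaining a distance.}
Two loops of opposite signs at each vertex remove the spins with $\varphi_\lambda=0$. For the other spins put
\[ \kappa(\lambda,\mu)=\frac{E(\lambda,\mu)^2}{E(\lambda,\lambda)E(\mu,\mu)}\in[0,1]. \]
This equals $1$ exactly when the two vectors are parallel. The group generated by the positive entries of $E$ is free abelian of finite rank. Approximating $-\log$ rationally on a basis and scaling, we find $\nu$ with $\nu(\kappa(\lambda,\mu))>0$ whenever $0<\kappa(\lambda,\mu)<1$. Put $d_0=\nu\circ\kappa$, with $d_0=\infty$ where $\kappa=0$. For any fixed prime $p$, interpolation simulates the matrix $p^{d_0}$, where $p^\infty$ is read as $0$. To do so, replace each edge by two positive edges and a negative loop at each end.

Let $d$ be the shortest-path pseudometric of $d_0$. A path of $|\Lambda|$ edges with matrix $p^{d_0}$ realizes a matrix with entries $\sum_jc_jp^j$. The $c_j$ are non-negative integers independent of $p$, and the least $j$ with $c_j\ne0$ is $d(\lambda,\mu)$. Choose $p$ larger than all the $c_j$, and interpolate again using the $p$-adic valuation. We can now prescribe the value of any signed sum of distances along the edges of a planar multigraph. Terms $d(0,\cdot)$ are supplied by pendant grounded vertices. With polynomially bounded edge multiplicities we can prescribe three such sums at once.

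\smallskip
\emph{Counting vertex covers.}
Counting the vertex covers of a connected planar graph $G$ is \SP-hard \cite{vadhan}. Assume that $G$ has an edge, and embed it in the plane. Give each vertex $v$ a spin $x_v$. In each face $f$, place a vertex with spin $y_f$ adjacent to the boundary vertices. For each edge $uv$ and each incident face $f$, consider
\begin{gather*}
d(x_u,y_f)+d(y_f,x_v)-d(x_u,x_v),\\
d(0,x_u)+d(x_u,y_f)-d(0,y_f),\qquad d(0,x_v)+d(x_v,y_f)-d(0,y_f).
\end{gather*}
These quantities are non-negative. We require their total to be zero, so each of them vanishes.

Identify spins at distance zero and add their weights. By hypothesis, $d(0,\cdot)$ has a least positive finite value $\delta$. Fix a face $f_0$ and require $d(0,y_{f_0})=\delta$. Suppose $y_f=a$ with $d(0,a)=\delta$, and let $uv$ be an edge of $f$. The last two conditions force $x_u,x_v\in\{0,a\}$. The first then says that they are not both $0$. For a face $f'$ on the other side of $uv$, the first condition forces $y_{f'}\in\{0,a\}$, and the last two exclude $0$.

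The dual graph is connected, so all faces carry the same spin $a$. The admissible sets $\{v:x_v=a\}$ are exactly the vertex covers. Finally require $\sum_vd(0,x_v)=k\delta$. If $G$ has $n$ vertices and $m$ faces, the total weight is the number of vertex covers of size $k$ times the known positive number $\sum_{a:\,d(0,a)=\delta}w_a^{k+m}w_0^{n-k}$.
\end{proof}

The next proof contracts indices with the inverse of a trace form, a device from lattice topological field theory \cite{fhk}.

\begin{theorem}\label{thm:planar}
For every clone $\F$, at least one of the following holds.
\begin{enumerate}
\item $\CT(\F,\Planar)$ is \SP-hard.
\item $\F$ is additive. Moreover, for every non-constant unary shift $c$ that takes the value $0$, some character $\psi$ of the group generated by its values satisfies $\sum_{x\in D}\psi(c(x))=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ be a family on $U$ that contains the identity. Extend its members to $D$ by first applying $e=e_U$, so that $e$ is a member. Replace the constants in $g$ by further parameters. This gives a function in $\F$, whose members form a set $\XS_1$ of self-maps of $D$. Some setwise power $\XS=\XS_1^k$ satisfies $\XS\XS=\XS$. Thus $\XS=\{s_p:p\in D^m\}$ is a semigroup, where $s\in\F$. Since $g_x=g_xe^{k-1}$, the family $g$ arises from $s$ by fixing some parameters.

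Let $\XS$ act on the complex vector space with basis $D$. Let $\rho_\lambda$, $\lambda\in\Lambda$, be the distinct composition factors on which the action is nonzero. Denote their dimensions, multiplicities, and characters by $n_\lambda$, $m_\lambda$, and $\chi_\lambda$. Then $\fix=\sum_\lambda m_\lambda\chi_\lambda$ on $\XS$. The quotient by the vectors of sum zero is the trivial representation, which we label $0$.

\smallskip
\emph{Links.}
Put $M(p,p')=\fix(s_ps_{p'})$. This is a real symmetric matrix. Let $M^+$ be obtained by inverting its nonzero eigenvalues. By the density theorem, the images of the $s_p$ span $B=\bigoplus_\lambda{\rm Mat}_{n_\lambda}(\mathbb C)$. Let $\Phi$ have these images as columns, in the basis of matrix units. Let $\Gamma$ be the Gram matrix of the nondegenerate form $\sum_\lambda m_\lambda\tr(X_\lambda Y_\lambda)$ on $B$. Then $M=\Phi^{\mathsf T}\Gamma\Phi$, and $\Phi$ has full row rank. So $MM^+M=M$ gives $\Phi M^+\Phi^{\mathsf T}=\Gamma^{-1}$. Matrix units satisfy $\sum_{i,j}E_{ij}XE_{ji}=\tr(X)I$. Hence, for every $n_\lambda\times n_\lambda$ matrix $X$,
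\begin{equation}\label{eq:central}
\sum_{p,p'}M^+(p,p')\,\rho_\lambda(s_p)X\rho_\lambda(s_{p'})=\frac{\tr X}{m_\lambda}\,I.
\end{equation}

A \emph{link} is a weight $M^+(p,p')$ placed on two free tuples. We simulate links as follows. A vertex with the equation $y=s_ps_{p'}(y)$ realizes $M$. A chain of $k$ such vertices, with free tuples in between, realizes $M^k$. Replace all links by chains of length $k\ge1$. The number of fixed points becomes $\sum_\theta a_\theta\theta^k$, where $\theta$ runs over polynomially many products of nonzero eigenvalues of $M$. Interpolation yields $\sum_\theta a_\theta\theta^{-1}$, which is the weighted count with links.

\smallskip
\emph{Spins.}
Let $t^1,\dots,t^r\in\F$ be families with a common parameter tuple $x$ and with all members in $\XS$. Define
\begin{equation}\label{eq:phi}
\varphi_\lambda(x)=\prod_{j=1}^r\frac{\chi_\lambda(t^j_x)}{m_\lambda}.
\end{equation}
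A \emph{port} is a vertex that applies $(s_{p_1}t^1_xs_{p_1'})\cdots(s_{p_r}t^r_xs_{p_r'})$ to the state of a predecessor. Here $p_j,p_j'$ are private free tuples joined by a link. By \eqref{eq:central}, after summing over these tuples, the port acts in $\rho_\lambda$ as the scalar $\varphi_\lambda(x)$. The number of solutions on a directed cycle of ports is the number of fixed points of the composed map. So a cycle of ports that read tuples $x_1,\dots,x_d$ has weight
\[ \sum_\lambda m_\lambda n_\lambda\prod_{i=1}^d\varphi_\lambda(x_i). \]
All nonzero eigenvalues of elements of $\XS$ are $\omega$-th roots of unity. Using $(t^j_x)^{2\omega-1}$ in place of $t^j_x$ therefore gives a \emph{conjugate port}, with scalar $\overline{\varphi_\lambda(x)}$.

This simulates the problem of Lemma~\ref{lem:spin} with $w_\lambda=m_\lambda n_\lambda$. Each ungrounded vertex becomes a cycle of ports. Each edge $uv$ becomes two free tuples. One is read by a port at $u$ and a conjugate port at $v$, and the other the opposite way round. Ports at grounded ends are omitted, as are isolated vertices. These omissions change the value by known nonzero factors.

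The network is planar. Each tuple is read by at most two vertices, so it can be drawn as a bundle of parallel paths. The chains for links attach at single ports. All degrees are bounded, so the tables have constant size.

\smallskip
\emph{Consequences.}
Suppose the first alternative fails. By Lemma~\ref{lem:spin}, every function of the form \eqref{eq:phi} is constant or has sum zero. The factors may include conjugate characters.

The function $|\chi_\lambda(s_p)|^2$ is non-negative, and it is not identically zero because the $s_p$ span $B$. So it is a positive constant. Evaluating at $e$ gives $|\chi_\lambda|=r_\lambda$ on $\XS$, where $r_\lambda$ is the rank of $\rho_\lambda(e)$. Every idempotent of $\XS$ thus has $\sum m_\lambda r_\lambda=|U|$ fixed points. Applying this to $g_x^\omega$ shows that $g_x$ permutes $U$.

The $g_x$ therefore generate a group $\Delta\subseteq\XS$ with identity $e$. On the image of $\rho_\lambda(e)$, each element of $\Delta$ has finite order and a trace of modulus $r_\lambda$, so it acts as a scalar. This defines a linear character $\psi_\lambda$ of $\Delta$ with $\chi_\lambda=r_\lambda\psi_\lambda$. By Maschke's theorem, the faithful representation of $\Delta$ with basis $U$ is a direct sum of these characters. Hence $\Delta$ is abelian and the $\psi_\lambda$ separate its elements.

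Now split the parameters of $s$ into one parameter $x$ of $g$ and the rest $z$. The function
\[ \chi_\lambda(s_{x,z})\,\overline{\chi_\lambda(s_{x,z'})}\;\overline{\chi_\lambda(s_{x',z})}\,\chi_\lambda(s_{x',z'}) \]
has sum $\sum_{x,x'}\bigl|\sum_z\chi_\lambda(s_{x,z})\overline{\chi_\lambda(s_{x',z})}\bigr|^2>0$. So it is constant, with value $r_\lambda^4$. As the $\psi_\lambda$ separate elements, $g$ satisfies \eqref{eq:box}. Any two elements of $T(U)$ lie in a common family that contains the identity, and every shift is a translate of such a family. Hence $\F$ is additive.

Finally, let $g=c$ be unary and non-constant, and choose $\lambda$ with $\psi_\lambda\circ c$ non-constant. By the last paragraph, $\chi_\lambda(s_{x,z})\overline{\chi_\lambda(s_{x',z})}$ does not depend on $z$. It equals $r_\lambda^2\psi_\lambda(c(x)-c(x'))$, which is non-constant and therefore has sum zero. Thus $\sum_x\psi_\lambda(c(x))=0$.
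\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
For the first item, balanced clones are covered by Theorem~\ref{thm:algorithm}. If $\XG\not\supseteq\Planar$, the networks have bounded treewidth, and we argue as in \cite{kosub,homan-kosub}. Let each vertex choose a row of its table that satisfies its equation, and require adjacent vertices to agree on shared variables. These choices are in bijection with the fixed points. Dynamic programming on a tree decomposition counts them in polynomial time.

The second item follows from Theorem~\ref{thm:planar}.

For the third item let $|D|=p$. Rigid clones are balanced, and affine systems are solved by Gaussian elimination. It remains to show that a non-rigid clone satisfying the second alternative of Theorem~\ref{thm:planar} is affine.

By additivity, some retract $U$ has a non-constant unary shift $c$. Subtract one of its values and take a suitable integer multiple. We may then assume that $c$ takes the value $0$ and that its values generate a group of prime exponent $q$. A vanishing sum of $q$-th roots of unity contains every root equally often. Hence $q=p$ and $c$ is injective. Now $T(U)$ contains an element of order $p$. So $U=D$, and this element is a $p$-cycle. A $p$-cycle generates its own centralizer in the symmetric group, so we may identify $D$ with $\mathbb Z_p$ and $T(D)$ with the translations.

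The same argument shows that every unary shift on $D$ is constant or bijective. Write such a shift as a polynomial over the field $\mathbb Z_p$ of degree less than $p$. Its difference $c(x+1)-c(x)$ is again a shift. If the degree were at least two, repeated differences would give a shift of degree exactly two, which is neither constant nor bijective. So all unary shifts on $D$ are affine, and one of them, $c$, is bijective. For $f\in\F$, the shift $c\circ f$ is a sum of unary shifts. Hence $f$ is affine.
\end{proof}

\noindent
{\em A planar island of tractability.}
In the second item of Theorem~\ref{thm:networks}, ``additive'' cannot be replaced by ``balanced'' unless all of \SP\ is tractable.

\begin{theorem}\label{thm:island}
There is a clone $\F$ on $384$ states, generated by three binary functions, such that $\CT(\F,\All)$ is \SP-complete and $\CT(\F,\Planar)$ is tractable.
\end{theorem}

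\begin{proof}
Let
\[ X=\{(a,a',b_1,b_2,b_3)\in\mathbb Z_2^5 : b_1+b_2+b_3=aa'\},\qquad D=X\times\{1,2,3\}\times\mathbb Z_2^3. \]
For a state $y=(x,j,v)$, call $x=(a,a',b_1,b_2,b_3)$ its \emph{data}. Put $c_i(y)=(a,a',b_i)$. Put $v_i(y)=v$ if $j=i$, and $v_i(y)=0$ otherwise. Let $\F$ be generated by
\[ s_i(y,y')=(0,\,i,\,v_i(y)+c_i(y')),\qquad i=1,2,3. \]
Translation by $c_i$ is a unary shift on the retract $\{0\}\times\{i\}\times\mathbb Z_2^3$. The image of $(c_1,c_2,c_3)$ is an injective linear image of $X$, so it contains $0$ and is not a subgroup. If $\F$ were balanced, (B2) with $U=D$ and $\beta=\id$ would make this image a coset. So Theorem~\ref{thm:main} gives \SP-completeness on unrestricted networks.

\smallskip
\emph{Reduction to constraints.}
By induction, every function in $\F$ is a projection or has the form
\[ \Bigl(0,\,i,\,\epsilon\,v_i(y_j)+\sum_{k\in J}c_i(y_k)\Bigr),\qquad\epsilon\in\{0,1\}. \]
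We call $i$ its \emph{type}. This form can be read off the table. The \emph{parent} of a vertex is the argument of its projection, or the vertex $j$ if $\epsilon=1$.

Consider the components of the parent relation on those vertices whose ancestors, including themselves, are all projections. In a fixed point, each such component carries one arbitrary state. It contributes a \emph{variable} ranging over $X$ and a factor $24$. All other vertices have data $0$, and their states are determined by their inputs except on parent cycles. A cycle containing two types has exactly one solution. A cycle containing only the type $i$ has $8$ solutions if a certain \emph{constraint} $\sum_xc_i(x)=0$ on the variables holds, and none otherwise.

Contract the variable components and the cycles. This shows that the incidence graph of variables and constraints is a minor of the network, so it is planar.

Let there be $n$ variables. Let $R_i\subseteq\mathbb Z_2^n$ be spanned by the incidence vectors of the constraints of type $i$. We must count the vectors $a,a',b_1,b_2,b_3\in\mathbb Z_2^n$ with
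\[ a,a'\perp R_1+R_2+R_3,\qquad b_i\perp R_i,\qquad b_1+b_2+b_3=(a_xa'_x)_x. \]
We claim that for all such $a,a'$,
\begin{equation}\label{eq:kampen}
\sum_x\mu_xa_xa'_x=0\qquad\text{for every }\mu\in R_1\cap R_2\cap R_3.
\end{equation}
Then $(a_xa'_x)_x$ lies in $(R_1\cap R_2\cap R_3)^\perp=R_1^\perp+R_2^\perp+R_3^\perp$. So the linear system for the $b_i$ is always solvable, and it has as many solutions as its homogeneous version. The count follows by Gaussian elimination.

\smallskip
\emph{Proof of the claim.}
We adapt van Kampen's crossing argument \cite{van-kampen}. For each $i$, choose a set of constraints of type $i$ whose incidence vectors sum to $\mu$. Call their edges the \emph{$i$-edges}. Let $A_i$ consist of the $i$-edges at variables with $a_x=1$, and define $A_i'$ likewise from $a'$. For $i\ne j$, all degrees in $A_i\cup A_j$ and in $A_i'\cup A_j'$ are even.

Draw the incidence graph with straight edges and no crossings. Draw a second copy translated by a small generic vector. Let $N_{ik}$ be the parity of the number of crossings between $A_i$ in the first copy and $A_k'$ in the second. Two even subgraphs in general position cross an even number of times. So $N_{ik}=N_{i1}+N_{1k}+N_{11}$, and consequently $\sum_{i\ne k}N_{ik}=0$.

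We now compute this sum locally. Constraints of different types are different vertices. So the crossings counted occur only near variables $x$ with $a_x=a_x'=1$. Take the line through $x$ in the direction of translation. Two distinct edges at $x$ contribute exactly one crossing between the two copies if they leave on the same side of this line, and none otherwise. Let $l_i$ be the number of $i$-edges on one side. The number on the other side is $l_i+\mu_x$ modulo $2$. The contribution of $x$ is therefore
\[ \sum_{i<k}\bigl(l_il_k+(l_i+\mu_x)(l_k+\mu_x)\bigr)\equiv3\mu_x\equiv\mu_x\pmod2. \]
Summing over $x$ proves \eqref{eq:kampen}.
\end{proof}

\section{Conclusion}

On unrestricted networks, fixed-point counting has a dichotomy for every clone on every finite domain. The boundary is given by twin groups, and the proof needs no description of the lattice of clones. For lookup tables and a prime number of states, including the ternary case singled out in \cite{kosub}, the classification extends to all minor-closed classes.

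For lookup tables one case is not classified here: additive but unbalanced clones on domains of composite size, with a proper minor-closed class that contains the planar graphs. Theorem~\ref{thm:island} shows that further islands of tractability occur there. Over larger domains, we have also not classified formulas and circuits on restricted networks, nor the existence problem for unbalanced clones.

\begin{thebibliography}{99}

\bibitem{bulatov} A.~A. Bulatov. The complexity of the counting constraint satisfaction problem. \emph{J. ACM} 60(5), 2013.

\bibitem{bulatov-dalmau} A.~A. Bulatov and V. Dalmau. Towards a dichotomy theorem for the counting constraint satisfaction problem. \emph{Inform. and Comput.} 205:651--678, 2007.

\bibitem{bulatov-grohe} A.~A. Bulatov and M. Grohe. The complexity of partition functions. \emph{Theoret. Comput. Sci.} 348:148--186, 2005.

\bibitem{cai-tang} J.-Y. Cai and Z. Tang. Entrywise logarithmic matrix algebra and dichotomy of planar graph homomorphisms. arXiv:2610.00828, 2026.

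\bibitem{drobyshev-bokov} A. Drobyshev and G. Bokov. A complete complexity dichotomy for cyclic attractor detection in Boolean networks with restricted local rules. arXiv:2606.30270, 2026.

\bibitem{dyer-richerby} M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. \emph{SIAM J. Comput.} 42:1245--1274, 2013.

\bibitem{fhk} M. Fukuma, S. Hosono, and H. Kawai. Lattice topological field theory in two dimensions. \emph{Comm. Math. Phys.} 161:157--175, 1994.

\bibitem{hobby-mckenzie} D. Hobby and R. McKenzie. \emph{The Structure of Finite Algebras}. Contemporary Mathematics 76, AMS, 1988.

\bibitem{homan-kosub} C.~M. Homan and S. Kosub. Dichotomy results for fixed point counting in boolean dynamical systems. arXiv:0812.0283, 2008.

\bibitem{kannan-bachem} R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8:499--507, 1979.

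\bibitem{kearnes-kiss} K.~A. Kearnes and E.~W. Kiss. Residual smallness and weak centrality. \emph{Internat. J. Algebra Comput.} 13, 2003.

\bibitem{kosub} S. Kosub. Dichotomy results for fixed-point existence problems for boolean dynamical systems. arXiv:0801.3802, 2008.

\bibitem{liu-meng} C. Liu and B. Meng. A dichotomy for planar graph homomorphisms with nonnegative weights. arXiv:2610.05412, 2026.

\bibitem{robertson-seymour} N. Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B} 41:92--114, 1986.

\bibitem{vadhan} S.~P. Vadhan. The complexity of counting in sparse, regular, and planar graphs. \emph{SIAM J. Comput.} 31:398--427, 2001.

\bibitem{van-kampen} E.~R. van Kampen. Komplexe in euklidischen R\"aumen. \emph{Abh. Math. Sem. Univ. Hamburg} 9:72--78, 1933.

\bibitem{yanov-muchnik} Yu.~I. Yanov and A.~A. Muchnik. On the existence of $k$-valued closed classes without a finite basis. \emph{Dokl. Akad. Nauk SSSR} 127:44--46, 1959.

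\end{thebibliography}

\end{document}
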